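# A Short Proof of the Oracle Inequality for Sequential Aggregation over the Generalized Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bunea and Nobel (2008) established an oracle inequality, with leading constant one, for exponential weighting of linear combinations of regression estimates when the response is unbounded. This note gives a self-contained proof of about one page, based on an integration by parts, the symmetry of the sample, and a covariance bound. It needs no mixability inequality, no cumulative loss bound and no volume estimate. One lemma covers both the truncated and the untruncated estimator, with explicit constants, and also bounds the risk of each pre-estimate. Two conventions used in the original proof are stated here as hypotheses, and examples show that the theorem is false without them.

## 1 Introduction

Consider a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with $EY^2<\infty$, regression function $f(x)=E(Y\mid X=x)$ and noise $W=Y-f(X)$. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are further independent draws from the same distribution, and $\|\cdot\|$ is the $L_2$ norm under the law of $X$. Given fixed functions $F_1,\dots,F_M$ and a radius $c\ge1$, write

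$$F_\lambda=\sum_{j=1}^M\lambda_jF_j,\qquad \Lambda=\Big\{\lambda\in\mathbb R^M:\ \sum_{j=1}^M|\lambda_j|\le c\Big\}.$$

The main theorem of Bunea and Nobel [4, Theorem 1] concerns an aggregate $\widehat F$ built from exponential weights on $\Lambda$ with parameter $\eta$. It asserts that

$$E\|\widehat F-f\|^2\ \le\ \min_{\lambda\in\Lambda}\|F_\lambda-f\|^2+\frac{B_1M\ln(Bn\ln n)}{n\eta},\tag{1}$$

with $B$ and $B_1$ independent of $M$ and $n$. For $M\le\sqrt n$ the remainder matches the minimax rate of Tsybakov [14] up to logarithms.

Existing proofs of such bounds have three stages. A *mixability* inequality bounds the loss at each time by the logarithm of a ratio of normalizing integrals. These logarithms telescope. The last integral is then bounded below through the volume of a set of nearly optimal coefficients. In [4] the first stage relies on a third-order cumulant bound of Catoni [5], and the third on truncation and a volume computation.

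The shortest version of this route known to us takes the first two stages from Juditsky, Rigollet and Tsybakov [12], as extended to continuous priors by Audibert [1] and by Dalalyan and Tsybakov [6]. It takes the third from the shrinking argument of Blum and Kalai [2] and Hazan, Agarwal and Kale [10]. No version of the route covers every case allowed in [4], because mixability fails for some admissible values of the parameters (Section 4.3).

### 1.1 Overview and Motivation

The proof below dispenses with all three stages. An integration by parts shows that the weighted average of the training loss exceeds its minimum by at most $M/\eta$. For squared loss, *the same inequality also bounds the total variance of the fitted values under the weights*. That variance in turn controls the effect of removing one observation. Thus one inequality controls both the training loss and the gap between training and prediction.

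The closest earlier work is that of Høgsgaard, Rebeschini and Wegel [11], who analyze exponential weights by leaving out one observation, for a finite dictionary and a bounded loss. We follow their scheme, which has antecedents in Forster and Warmuth [8], and our covariance bound (9) is a variant of the estimate in the proof of their Lemma 1. They cancel the variance term against the curvature of the loss, which requires $\eta$ to lie below a threshold. Here the variance term is bounded outright, so no threshold arises, and the response may be unbounded.

The $M/\eta$ inequality is also known. It is due to Kalai and Vempala [13] for linear functions and appears in de Klerk and Laurent [7] for convex ones. The proof we include is the equipartition argument of statistical mechanics. Gopi, Lee and Liu [9] combine the inequality with a stability bound that comes from an added strongly convex penalty. The asymptotic link between posterior variance and leave-one-out loss was developed by Watanabe [15].

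### 1.2 Outline

Section 2 defines the estimator, states the theorem and examines its hypotheses. Appendix I contains the entire proof. Appendix II justifies the comments on the hypotheses and is not used in the proof.

## 2 Oracle Inequality for the Generalized Simplex

### 2.1 Aggregation Procedure: Continuous Weights

**Input:** The functions $F_j$, the set $\Lambda$, the data, and a number $\eta>0$.

**Step 1:** Put $\ell_i(\lambda)=(Y_i-F_\lambda(X_i))^2$ and $C_k=\ell_1+\dots+\ell_k$, with $C_0=0$. Form the weights and pre-estimates

$$w_k(\lambda)=\frac{e^{-\eta C_k(\lambda)}}{\int_\Lambda e^{-\eta C_k(\lambda')}\,d\lambda'},\qquad G_k=\int_\Lambda F_\lambda\,w_k(\lambda)\,d\lambda .$$

**Step 2:** Return $\widehat F=n^{-1}(G_0+\dots+G_{n-1})$.

This is Procedure 2 of [4]. The factor $1/k$ printed there in the definition of $C_k$ is a misprint, as the analysis in [4] uses the sum.

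### 2.2 Results

The assumptions are as follows.

(A1) $|f|\le b$ and $|F_j|\le b$ for all $j$.

(A2) $Ee^{|W|}\le L$.

(A2′) $E[e^{|W|}\mid X]\le L$ almost surely.

Under (A2′), for $0<a<1$, let $V_a$ be any constant such that $E[W^2e^{a|W|}\mid X]\le V_a\,E[e^{a|W|}\mid X]$ almost surely. When $W$ is independent of $X$, (A2′) is the same as (A2), and $V_a$ is the constant of [4].

**Theorem 1.** *Assume (A1), and let $n\ge1$.*

*(a) Suppose that (A2′) holds, and that $\eta>0$ satisfies*

$$\frac1\eta\ \ge\ \frac L2\,e^{4\eta b^2c^2}\,\big(15b^2c^2+3V_{8bc\eta}\big),\tag{2}$$

*where $8bc\eta<1$ so that $V_{8bc\eta}$ is defined. Then*

$$E\|\widehat F-f\|^2\ \le\ \min_{\lambda\in\Lambda}\|F_\lambda-f\|^2+\frac{17M(1+\ln n)}{n\eta}.\tag{3}$$

*(b) Suppose that (A2) holds. Let $\gamma_n=2bc\ln n$ and $\eta=(2(\gamma_n+bc)^2)^{-1}$, and run the procedure on the responses $\tilde Y_i$ obtained by clipping $Y_i$ to $[-\gamma_n,\gamma_n]$. Then (3) holds with $4bcLe^b\,n^{-2bc}$ added to the right side.*

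**Remark.** The right side of (1) is defined only for $n\ge2$, and then $1+\ln n\le\ln(4n\ln n)$. So part (a) gives (1) with $B=4$ and $B_1=17$. If $bc\ge1/2$, the added term in part (b) is at most $4Le^b/(n\eta)$, because $\eta\le(2b^2c^2)^{-1}$. Part (b) then gives (1) with $B=4$ and $B_1=17+4Le^b$.

**Remark.** In the setting of (a), the proof shows that the single pre-estimate $G_n$ has remainder at most $17M/((n+1)\eta)$, with no logarithm.

### 2.3 Role of the Assumptions

Two conditions above are absent from the statement in [4], although its proof relies on them. First, part (a) takes the moment bounds conditionally on $X$. The proof of Lemma 4 in [4] treats a function of $X_{k+1}$ as independent of the noise at time $k+1$, and (A2′) is a weaker substitute for that independence. Second, we pass from part (b) to (1) when $bc\ge1/2$. The proof of Lemma 2 in [4] takes $b,c>1$. Neither condition can be dropped.

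**Proposition 1.** *Let $d=M=1$, $F_1(x)=b\,I\{x=1\}$ and $n\ge2$. Consider the distributions that satisfy (A1) and (A2) with $L=1+e^b$, and for which $f=F_\lambda$ for some $\lambda\in\Lambda$.*

*(a) If $b=1$, every estimator has risk at least $(\ln n)^2/(32n)$ under one of these distributions.*

*(b) For any $b>0$, every estimator based on the pairs $(X_i,\tilde Y_i)$ has risk at least $b^2n^{-2bc}$ under one of these distributions.*

With unconditional moments, $V_a=L\sup_{t\ge0}t^2e^{-(1-a)t}$ is valid for all these distributions, so one fixed $\eta$ satisfies (2) for every $n$. Proposition 1(a) therefore shows that, under (A2) alone, the untruncated estimator cannot satisfy (1) with constants depending only on $b,c,L,\eta$, as those of [4] do. Proposition 1(b) shows that (1) fails for the truncated estimator when $bc<1/2$.

Under (A2) alone, the untruncated estimator loses only logarithmic factors.

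**Proposition 2.** *Under (A1) and (A2), for every $\eta>0$ and $n\ge1$,*

$$E\|\widehat F-f\|^2\le\min_{\lambda\in\Lambda}\|F_\lambda-f\|^2+\frac{M(1+\ln n)}{n}\Big[\frac1\eta+4\big(1+2bc+\ln(nL)\big)^2\Big].$$

## 3 Appendix I: Proof of Theorem 1

Put $K=bc$, so that $|f|\le K$ and $|F_\lambda|\le K$ for $\lambda\in\Lambda$. Define

$$R=|Y|+K,\qquad D=\max_{|s|,|t|\le K}\big[(Y-s)^2-(Y-t)^2\big],$$

and note that $0\le D\le R^2$. The theorem follows from the second of the two lemmas below.

**Lemma 1.** *Let $U$ be a smooth convex function on $\mathbb R^M$, and let $w$ be the probability density on $\Lambda$ proportional to $e^{-U}$. Then $\int_\Lambda Uw\le\min_\Lambda U+M$.*

**Lemma 2.** *Let $(X,Y)$ have any distribution such that $E[\eta R^2e^{\eta D}\mid X]\le A$ almost surely, for some constant $A$. Then for every $k\ge1$,*

$$E(Y-G_{k-1}(X))^2\ \le\ \min_{\lambda\in\Lambda}E(Y-F_\lambda(X))^2+(1+4Ae^A)\frac{M}{k\eta}.$$

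If $A=6/5$, then $1+4Ae^A<17$. Averaging over $k=1,\dots,n$ and using convexity of the square then gives

$$E(Y-\widehat F(X))^2\ \le\ \min_{\lambda\in\Lambda}E(Y-F_\lambda(X))^2+\frac{17M(1+\ln n)}{n\eta}.\tag{4}$$

**Proof of Theorem 1 (a).** Expanding $(W+f(X)-s)^2$ shows that $D\le4K^2+4K|W|$. By Cauchy–Schwarz, $R^2\le(|W|+2K)^2\le\frac35(15K^2+3W^2)$. Hence (A2′) and (2) give

$$E[\eta R^2e^{\eta D}\mid X]\ \le\ \tfrac35\,\eta\,e^{4\eta K^2}L\,(15K^2+3V_{8K\eta})\ \le\ \tfrac65 .$$

So (4) holds, and subtracting $EW^2$ from both sides yields (3). ■

**Proof of Theorem 1 (b).** For the clipped response $\tilde Y$ we have $\eta D\le\eta R^2\le\frac12$, and $\frac12e^{1/2}<\frac65$. So (4) holds with $\tilde Y$ in place of $Y$. For $|s|,|t|\le K$, replacing $\tilde Y$ by $Y$ changes $(\tilde Y-s)^2-(\tilde Y-t)^2$ by

$$2(t-s)(Y-\tilde Y)\ \le\ 4K(|Y|-\gamma_n)_+\ \le\ 4Ke^{|W|+b-\gamma_n}.$$

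Take $s=\widehat F(X)$ and $t=F_\lambda(X)$. By (A2), the last expression has mean at most $4KLe^bn^{-2K}$. ■

**Proof of Lemma 1.** Let $\mu$ minimize $U$ on $\Lambda$. Since $\Lambda$ is convex and contains $\mu$, the vector field $(\lambda-\mu)e^{-U(\lambda)}$ has nonnegative outward flux through every facet of $\Lambda$. The divergence theorem and the convexity of $U$ give

$$0\le\int_\Lambda\big[M-(\lambda-\mu)\cdot\nabla U(\lambda)\big]e^{-U(\lambda)}d\lambda\le\int_\Lambda\big[M+U(\mu)-U(\lambda)\big]e^{-U(\lambda)}d\lambda.\qquad■$$

**Proof of Lemma 2.** Write $E_k$, $\mathrm{Var}_k$ and $\mathrm{Cov}_k$ for moments in $\lambda$ under $w_k$, with the data held fixed. Put $v_i=F_\lambda(X_i)$.

*Step 1: Training loss and variance.* The mean $\bar\lambda=E_k\lambda$ lies in $\Lambda$. The bias–variance identity and Lemma 1, with $U=\eta C_k$, give

$$C_k(\bar\lambda)+\sum_{i=1}^k\mathrm{Var}_k(v_i)\ =\ \sum_{i=1}^kE_k\ell_i\ \le\ \min_\Lambda C_k+\frac M\eta.\tag{5}$$

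In particular $\sum_i\mathrm{Var}_k(v_i)\le M/\eta$. Since $w_k$ is symmetric in the first $k$ observations, the terms within each sum have equal expectations. Therefore

$$E[E_k\ell_k]\ \le\ \min_{\lambda\in\Lambda}E(Y-F_\lambda(X))^2+\frac M{k\eta},\tag{6}$$

$$E[\mathrm{Var}_k(v_k)]\ \le\ \frac M{k\eta}.\tag{7}$$

*Step 2: Removing one observation.* Evaluate $R$ and $D$ at $Y_k$, and put $S=\mathrm{Var}_{k-1}(v_k)$. We have $w_k=r(v_k)\,w_{k-1}$, where

$$r(s)=\frac{e^{-\eta(Y_k-s)^2}}{E_{k-1}e^{-\eta\ell_k}}.$$

On $[-K,K]$ this function satisfies $e^{-\eta D}\le r\le e^{\eta D}$, and hence $|r'|\le2\eta Re^{\eta D}$. The lower bound gives

$$\mathrm{Var}_k(v_k)=E_{k-1}\big[r(v_k)(v_k-E_kv_k)^2\big]\ \ge\ e^{-\eta D}S.\tag{8}$$

If $\phi$ and $\psi$ have Lipschitz constants $\alpha$ and $\beta$, then $|\mathrm{Cov}(\phi(v),\psi(v))|\le\alpha\beta\,\mathrm{Var}(v)$. Indeed, the covariance equals $\frac12E[(\phi(v)-\phi(v'))(\psi(v)-\psi(v'))]$ for an independent copy $v'$ of $v$. Since $s\mapsto(Y_k-s)^2$ is $2R$-Lipschitz on $[-K,K]$ and $E_{k-1}r(v_k)=1$,

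$$E_{k-1}\ell_k-E_k\ell_k=-\mathrm{Cov}_{k-1}\big((Y_k-v_k)^2,\,r(v_k)\big)\ \le\ 4\eta R^2e^{\eta D}S.\tag{9}$$

*Step 3: Averaging over the response.* The variable $S$ depends only on $X_k$ and the first $k-1$ observations. Given these, $\eta R^2e^{\eta D}$ has mean at most $A$. So does the smaller variable $\eta D$, and by Jensen's inequality $e^{-\eta D}$ has mean at least $e^{-A}$. Applying (9), (8) and (7) in turn,

$$E[E_{k-1}\ell_k-E_k\ell_k]\ \le\ 4A\,ES\ \le\ 4Ae^A\,E[\mathrm{Var}_k(v_k)]\ \le\ 4Ae^A\frac M{k\eta}.$$

Add this to (6). The lemma follows, because $(Y_k-G_{k-1}(X_k))^2\le E_{k-1}\ell_k$ and $(X_k,Y_k)$ is independent of $G_{k-1}$. ■

## 4 Appendix II: Role of the Assumptions

### 4.1 Proof of Proposition 1

Both parts use Le Cam's two-point method. Let $X=1$ with probability $p$, and let $(X,Y)=(0,0)$ otherwise.

(a) Take $p=n^{-1/2}$, $s=\frac12\ln n$ and $\delta=(2np)^{-1/2}$, so that $\delta\le1$ and $\delta s\le1$. Under $P_\pm$, given $X=1$, let $Y$ take values in $\{-s,s\}$ with mean $\pm\delta s$. Then $f_\pm=\pm\delta sF_1$ and $Ee^{|W|}\le1+pe^{s+1}=1+e$.

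The Hellinger affinity of $P_+$ and $P_-$ is $1-p+p\sqrt{1-\delta^2}\ge1-1/(2n)$. Summing over samples $z$ of size $n$, we get $\sum_z(P_+^n(z)P_-^n(z))^{1/2}\ge\frac12$.

Let an estimator $T$ have risks $\rho_\pm$ under the two laws. Multiply the inequality $\|f_+-f_-\|\le\|T(z)-f_+\|+\|T(z)-f_-\|$ by $(P_+^n(z)P_-^n(z))^{1/2}$, sum over $z$, and apply Cauchy–Schwarz. This gives

$$\sqrt{\rho_+}+\sqrt{\rho_-}\ \ge\ \tfrac12\|f_+-f_-\|=\frac s{\sqrt{2n}}.$$

Hence $\max(\rho_+,\rho_-)\ge s^2/(8n)=(\ln n)^2/(32n)$.

(b) Take $p=e^{-\gamma_n}=n^{-2bc}$. Under $P_\pm$, given $X=1$, let $Y=\pm b+\varepsilon(\gamma_n+b)$, where $\varepsilon$ is a fair random sign. Then $f_\pm=\pm F_1$ and $Ee^{|W|}\le1+e^b$. Under both laws $\tilde Y=\varepsilon\gamma_n$ on $\{X=1\}$, so an estimator $T$ based on the clipped data has the same distribution under each. The claim follows from

$$\|T-F_1\|^2+\|T+F_1\|^2\ \ge\ 2\|F_1\|^2=2b^2p.\qquad■$$

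### 4.2 Proof of Proposition 2

We keep (6) and replace Steps 2 and 3 by a variance inequality of Brascamp and Lieb [3, Theorem 5.1]. Let a density on $\mathbb R^M$ equal $e^{-Q}$ times a log-concave function, where $Q$ is a positive definite quadratic form. The inequality says that a linear form $v$ with $v^2\le\kappa Q$ has variance at most $\kappa/2$. For densities supported on $\Lambda$ it extends to semidefinite $Q$, by adding $\epsilon|\lambda|^2$ to $Q$ and letting $\epsilon\to0$.

Put $R_i=|Y_i|+K$. Let $h_1,\dots,h_k$ be the diagonal entries of the orthogonal projection of $\mathbb R^k$ onto $\{(v_1,\dots,v_k):\lambda\in\mathbb R^M\}$. Then $h_i\ge0$, $\sum_ih_i\le M$ and $v_k^2\le h_k\sum_{i\le k}v_i^2$. We claim that

$$E_{k-1}\ell_k-E_k\ell_k\le4R_k^2h_k.\tag{10}$$

If $h_k>\frac12$, this holds because $0\le\ell_k\le R_k^2$. Otherwise $v_k^2\le(2h_k/\eta)Q$, where $Q=\eta\sum_{i<k}v_i^2$. For $0\le t\le1$, the form $v_k$ therefore has variance at most $h_k/\eta$ under the density $p_t\propto w_{k-1}e^{-t\eta\ell_k}$. Hence

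$$-\frac d{dt}\int_\Lambda\ell_k\,p_t=\eta\,\mathrm{Var}_{p_t}(\ell_k)\le4\eta R_k^2\,\mathrm{Var}_{p_t}(v_k)\le4R_k^2h_k,$$

and integrating over $t$ proves (10).

By symmetry, $E[R_k^2h_k]\le(M/k)\,E\max_{i\le k}R_i^2$. Since $\ln^2$ is concave on $[e,\infty)$, for $k\le n$ we have

$$E\max_{i\le k}R_i^2\le E\ln^2\Big(e^{1+2K}\sum_{i\le n}e^{|W_i|}\Big)\le\big(1+2K+\ln(nL)\big)^2,$$

where $W_i=Y_i-f(X_i)$. Add the expectation of (10) to (6) and average over $k$, as in Appendix I. ■

### 4.3 Failure of Mixability under Condition (2)

At the first observation, the mixability inequality used in the telescoping proofs reads

$$E(Y_1-G_0(X_1))^2\ \le\ -\frac1\eta\,E\ln E_0e^{-\eta\ell_1}.\tag{11}$$

This is also Lemma 4 of [4] with $n=1$. Take $M=c=1$ and $F_1\equiv b$, and let $Y=\pm\sigma$ with equal probabilities, independently of $X$. Then $f=0$, and we may take $L=e^\sigma$ and $V_a=\sigma^2$.

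Let $\sigma=0.1$ and $\eta=60$. Condition (2) holds for all small $b$, because $0.015\,e^{0.1}<1/60$. The left side of (11) is $\sigma^2$. A Taylor expansion shows that the right side is

$$\sigma^2+(1-2\eta\sigma^2)\frac{b^2}3+O(b^4)=\sigma^2-\frac{b^2}{15}+O(b^4).$$

So (11) fails for small $b$, while Theorem 1(a) applies.
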